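\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{cor}{Corollary}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathcal{Z}}
\def\F{\mathcal{F}}

\title{Block Coordinate Methods based on Minimization Oracles Cannot Be Parallelized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a parallel block coordinate method without gradients, each processor minimizes the objective over one block of variables, and the minimizers are then combined, for instance by a line search. We prove that in the worst case this use of many processors gains only a constant factor. Consider smooth strongly convex functions with condition number $\chi$ and $p\le\chi^{1/4}$ blocks of sufficiently high dimension. Every randomized algorithm that uses exact block minimizations, exact line searches and function values needs $\Omega(p\chi\log(1/\varepsilon))$ parallel rounds to reach relative accuracy $\varepsilon$, even with polynomially many processors. A single processor that minimizes one random block per round attains this bound. For larger $p$ the lower bound is $\Omega(\chi^{5/4}\log(1/\varepsilon))$, so that all such methods need polynomially more rounds than plain gradient descent.
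\end{abstract}

\section{Introduction}

In many optimization problems the derivatives of the objective are unavailable, but the objective can be minimized over one block of variables at a time. A block may be handled by a specialized solver, or by an agent who reports only a preferred choice. A block minimizer can also be approximated from pairwise comparisons of function values, as in the method of Jamieson, Nowak and Recht~\cite{JNR}.

Matsui, Kumagai and Kanamori~\cite{MKK} proposed to carry out these minimizations in parallel. Their algorithm BlockCD minimizes along $m$ of the $n$ coordinates simultaneously, adds the displacements to form a Newton type direction, and performs a line search along it. For condition number $\chi$ they proved a bound of order $(n/m)\chi^3\log(1/\varepsilon)$ iterations, up to logarithmic terms, and they observed a substantial speedup in experiments. The scheme applies equally to $p$ blocks of any size; see also~\cite{FM}. A single processor needs only $O(p\chi\log(1/\varepsilon))$ block minimizations~\cite{Nes12}. Hence a guarantee of the above form gives no speedup on ill-conditioned problems. We ask whether a better way of combining the minimizers can give one.

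When gradients are available, the answer is positive. With $p$ processors, gradient descent takes $O(\chi\log(1/\varepsilon))$ rounds and its accelerated version takes $O(\sqrt\chi\log(1/\varepsilon))$ rounds, whatever $p$ is~\cite{Nes04}. Intermediate numbers of processors are treated in~\cite{RT}. The accelerated alternating minimization methods of~\cite{DO,GDTG,TDGG} also evaluate gradients. Accelerated comparison-based methods such as~\cite{RM} spend a number of comparisons that grows at least linearly with the dimension.

The lower bounds that we know do not answer the question. Those for coordinate methods~\cite{LS} and for parallel methods~\cite{Nem,DG} allow gradient information, so that on our function class they cannot give more than order $\sqrt\chi\log(1/\varepsilon)$ rounds. The worst-case analysis in~\cite{KHG} concerns particular sequential algorithms. Vasin and Gasnikov~\cite{VG} rule out the accelerated rate for linear-span methods whose gradients have adversarial relative errors. In our setting every answer is exact, and the bound we seek exceeds even the cost of unaccelerated gradient descent.

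Our contributions are the following.
\begin{enumerate}
\item We prove that $\Omega(\min\{p,\chi^{1/4}\}\,\chi\log(1/\varepsilon))$ rounds are necessary when the blocks have high dimension. The algorithm may be randomized, may query arbitrary points, and may use exact line searches and function values in addition to block minimizers.
\item For $p\le\chi^{1/4}$ this determines the round complexity up to an absolute constant. It equals $\Theta(p\chi\log(1/\varepsilon))$ and does not depend on the number of processors.
\end{enumerate}

Section~\ref{pre} defines the model and Section~\ref{mai} states the results. Section~\ref{har} describes the hard functions, and Section~\ref{con} lists what remains open. The proofs are in the appendix.

\section{Preliminaries}\label{pre}

Let $\F_{\sigma,L}(\R^n)$ be the class of $\sigma$-strongly convex functions with $L$-Lipschitz gradient in the Euclidean norm, and put $\chi=L/\sigma$. The minimizer of $f$ is $x^*$ and the minimum is $f^*$. We take $n=pd$ and write $x=(x_1,\dots,x_p)$ with blocks $x_j\in\R^d$. We also write $[s]_+=\max\{s,0\}$.

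\begin{df}[Minimization oracles]
A \emph{call} is one of the following.
\begin{itemize}
\item \emph{Block minimization:} given $x$ and $j$, return the minimizer $B_j(x)\in\R^d$ of $f$ over block $j$, the other blocks being fixed at their values in $x$.
\item \emph{Line search:} given $x$ and a nonzero $e\in\R^n$, return $\arg\min_{s\in\R}f(x+se)$.
\item \emph{Evaluation:} given $x$, return $f(x)$.
\end{itemize}
\end{df}

Two evaluations simulate the deterministic pairwise comparison oracle of~\cite{JNR,MKK}, so our lower bound allows that oracle as well.

\begin{df}[Round complexity]
An algorithm with $m$ processors makes at most $m$ calls in each round. The calls and the final output $\hat x$ are arbitrary measurable functions of its random seed and of the answers from earlier rounds. The \emph{round complexity} $T_m$ is the least number of rounds in which such an algorithm achieves
\begin{equation}\label{goal}
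f(\hat x)-f^*\le\varepsilon\,(f(0)-f^*)
\end{equation}
with probability at least $1/2$ for every $f\in\F_{\sigma,L}(\R^{pd})$.
\end{df}

The calls of one round need not share a base point, and $m$ may be much larger than $p$. The model therefore includes Jacobi and Gauss--Seidel iterations, relaxation, momentum, Anderson extrapolation and speculative execution. Local computation and communication are free.

\section{Main Results}\label{mai}

\subsection{Algorithm}

Algorithm~\ref{alg} is the method of~\cite{MKK}, written for blocks and with exact minimizations. One iteration takes two rounds. For $m=1$ the search step returns $s=1$ and can be omitted.

\begin{algorithm}[h]
\caption{BlockCD with $m\le p$ processors}\label{alg}
\begin{algorithmic}
\STATE Set $x=0$.
\LOOP
\STATE Draw a uniformly random set $S$ of $m$ blocks.
\STATE \textbf{Direction step:} let $e_j=B_j(x)-x_j$ for $j\in S$, and $e_j=0$ otherwise.
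\STATE \textbf{Search step:} replace $x$ by the minimizer of $f$ on $\{x+se:s\in\R\}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The next bound is our benchmark. It follows from standard arguments, as in~\cite{FM,Nes12}.

\begin{theo}\label{upper}
For $f\in\F_{\sigma,L}(\R^{pd})$, each iteration of Algorithm~\ref{alg} multiplies $\E[f(x)-f^*]$ by at most
\[
1-\frac{1}{p\chi}\max\Big\{1,\frac{m}{4\chi}\Big\}.
\]
\end{theo}

\subsection{Lower Bound for Parallel Algorithms}

Theorem~\ref{upper} shows no benefit from the first $4\chi$ processors. Our main theorem shows that, for $p\le\chi^{1/4}$, no other algorithm benefits from additional processors either.

\begin{theo}\label{lower}
There are absolute constants $c,C>0$ with the following property. Let $p\ge2$, $m\ge1$, $\chi\ge C$, $0<\varepsilon\le c$ and $d\ge Cm\chi^6/\varepsilon$. For every randomized algorithm with $m$ processors that uses at most
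\[
c\,\min\{p,\chi^{1/4}\}\,\chi\,\log(1/\varepsilon)
\]
rounds, there is $f\in\F_{\sigma,L}(\R^{pd})$ for which \eqref{goal} holds with probability at most $1/10$.
\end{theo}

Some condition relating $d$ to $m$ is necessary. With $m>pd$ processors one can approximate a gradient by finite differences in every round, and then run an accelerated gradient method.

\subsection{Round Complexity}

\begin{cor}\label{cor}
Under the assumptions of Theorem~\ref{lower}, the following hold with absolute implied constants.
\begin{enumerate}
\item If $p\le\chi^{1/4}$, then $T_m=\Theta(p\chi\log(1/\varepsilon))$. In particular, the speedup $T_1/T_m$ is $O(1)$.
\item If $p\ge\chi^{1/4}$, then $T_m=\Omega(\chi^{5/4}\log(1/\varepsilon))$.
\end{enumerate}
\end{cor}

Minimizing over a block decreases $f$ at least as much as any gradient step in that block. Nevertheless, for $p\le\chi^{1/4}$, processors that report minimizers need order $p\sqrt\chi$ times as many rounds as $p$ processors that report gradients.

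This loss does not occur for quadratic functions. If $f$ has constant Hessian $Q$ with block diagonal part $Q_0$, then the full direction step gives $-Q_0^{-1}\nabla f(x)$, which is the Newton type direction of~\cite{MKK}. The eigenvalues of $Q_0^{-1}Q$ lie in $[1/\chi,p]$, so Chebyshev extrapolation needs only $O(\sqrt{p\chi}\log(1/\varepsilon))$ rounds.

\section{Hard Objective Functions}\label{har}

We use the classical plan of a randomly rotated function that reveals one new direction per round~\cite{Nem,WS,CDHS}. The maxima of shifted linear functions below come from~\cite{Nem}, and smoothing by infimal convolution is used in lower bounds in~\cite{GN}. In those constructions the gradient itself reveals only one new direction. Here that is impossible, because gradient methods are fast. The gradient must involve unrevealed directions, and yet no block minimizer may involve them.

To achieve this, we let each block hold a copy of the same variable. The objective is evaluated at the average of the worst subset of the copies, with a penalty for small subsets. Additional terms make a minimized block move ahead of the mean by a distance $a$, using at most one new coordinate. That block then belongs to no worst subset, so the unrevealed part of the gradient acts only on the other blocks. Its move shifts the mean by only about $a/p$, which is too little to expose a second new coordinate. This is the source of the factor $p$.

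\subsection{Construction}

Fix a smooth $\psi:\R\to[0,1]$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Throughout, $\theta>0$ is a sufficiently small absolute constant. Given integers $p\ge2$, $K\ge p^3$ and $J>K$, put
\begin{gather*}
q=\lceil p/48\rceil,\qquad G=pq\le p^2,\qquad \nu=\frac1{10G},\qquad \beta=1-\frac1K,\qquad \kappa=\frac p\theta,\\
a=\frac{\theta^2}{p},\qquad \lambda=\frac{3a}{p},\qquad \delta=\theta a,\qquad \tau=\frac{\theta\delta}{K},\qquad \mu=\theta^2\tau=\frac{\theta^6}{pK}.
\end{gather*}
Note that $\kappa a=\theta$ and $\lambda G\le3\theta^2$.

A vector $z\in\R^N$, where $N=J(G+1)$, consists of groups $g=1,\dots,J$. Group $g$ has \emph{chain coordinates} $z_{g,1},\dots,z_{g,G}$, followed by one \emph{lead coordinate} $h_g(z)$. We number all coordinates $i=1,\dots,N$ in this order, and we set $h_0\equiv1$. Let
\[
\Z=\{z:\ 1\ge z_{g,1}\ge\dots\ge z_{g,G}\ge0\ \text{ and }\ 0\le h_g(z)\le1\ \text{ for all }g\}.
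\]
For $y=(y_1,\dots,y_p)\in\Z^p$ and nonempty $A\subseteq\{1,\dots,p\}$, write
\[
w=\frac1p\sum_k y_k,\qquad u_k=y_k-w,\qquad z_A=\frac1{|A|}\sum_{k\in A}y_k .
\]

Let $\mathcal L$ consist of the zero function and the affine functions
\[
\ell_{g,t}(z)=\beta^g\big(h_{g-1}(z)-\tfrac12-z_{g,t}-4\lambda t\big),\qquad 1\le g\le J,\quad 1\le t\le G .
\]
Set $\alpha_\ell=\beta^g$ for $\ell=\ell_{g,t}$, and $\alpha_\ell=0$ for $\ell=0$. Define
\begin{align*}
F(z,w)&=\sum_g\beta^g\Big\{\tfrac12(4-h_g(z))^2+3\theta\,\psi(h_g(z))\big(h_g(z)-h_g(w)\big)\Big\},\\
P_\ell(w)&=\delta\Big(\alpha_\ell+\frac1K\sum_g\beta^g(1-h_g(w))\Big),\\
R_g(w)&=\frac1p\sum_{b=1}^p\Big[h_{g-1}(w)-\tfrac14-\min_{t\le bq}(w_{g,t}+\lambda t)\Big]_+\\
&\quad+\Big[h_{g-1}(w)-\tfrac14-\min\Big\{\min_{t\le G}(w_{g,t}+\lambda t),\ h_g(w)+\tfrac1{16}\Big\}\Big]_+,\\
S_g(z,u)&=\frac\kappa2h_g(u)^2+\kappa\tau h_g(z)
+\sum_{t=1}^G\Big\{\frac{\nu\kappa}2u_{g,t}^2+\nu\theta^3\big(z_{g,t}+\tfrac12z_{g,t}^2\big)+[u_{g,t}-a]_+\Big\},
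\end{align*}
and
\begin{equation}\label{Psi}
\begin{split}
\Psi(y)={}&p\max_{A,\ \ell\in\mathcal L}\Big\{F(z_A,w)+\ell(z_A)-\Big(1-\frac{|A|}p\Big)P_\ell(w)\Big\}\\
&+\sum_g\beta^g\Big\{p\theta R_g(w)+\sum_kS_g(y_k,u_k)\Big\}.
\end{split}
\end{equation}
A pair $(A,\ell)$ attaining the maximum is called \emph{active}.

The term $R_g$ pushes a minimized block forward along the chain, and the term containing $\psi$ pushes it along the lead coordinates already in use. The term $S_g$ ties the block to the mean, limits its advance along the chain to $a$, and holds its unused coordinates at zero.

It remains to rotate and smooth $\Psi$. Let $V=(v_1,\dots,v_N)$ have orthonormal columns in $\R^d$. Put $\nu_i=\nu$ for chain coordinates and $\nu_i=1$ for lead coordinates. For $X\in\R^d$ define
\[
[X]_i=\frac{v_i^TX}{\sqrt{\beta^g\nu_i}}\quad(i\text{ in group }g),\qquad X^\perp=X-VV^TX .
\]
For $Y\in(\R^d)^p$ let
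\[
\Gamma_V(Y)=\Psi([Y_1],\dots,[Y_p])+\tfrac12\sum_k\|Y_k^\perp\|^2
\]
if $[Y_k]\in\Z$ and $\|Y_k\|\le2\sqrt K$ for all $k$, and let $\Gamma_V(Y)=+\infty$ otherwise. The hard function is the Moreau envelope
\begin{equation}\label{fV}
f_V(x)=\min_Y\Big\{\Gamma_V(Y)+\frac1{2\mu}\|x-Y\|^2\Big\}.
\end{equation}

\subsection{Properties}

\begin{lem}\label{basic}
We have $f_V\in\F_{\theta^3/2,\,1/\mu}(\R^{pd})$ and $f_V(0)-f_V^*\le9pK$. The minimizer satisfies $(x_k^*)^\perp=0$ and $h_g([x_k^*])=1$ for all $k$ and $g$.
\end{lem}

Call block $j$ \emph{stationary} at $y\in\Z^p$ if some subgradient of $\Psi$ at $y$ has a $j$-th block $s_j$ with $s_j^T(z-y_j)\ge0$ for all $z\in\Z$. The next lemma is the main step. It holds however far apart the other blocks are.

\begin{lem}\label{ahead}
If block $j$ is stationary at $y$ and $h_J(w)<1/4$, then $j\notin A$ for every active pair $(A,\ell)$.
\end{lem}

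\begin{lem}\label{chain}
Put $\zeta=\mu\sqrt{\nu\beta^J}/(4\sqrt K)$ and let $0\le T<N$. Suppose that $|v_i^Tx_k|\le\zeta\|x_k^\perp\|$ for all $i>T$ and all $k\ne j$. Then the block minimizer of $f_V$ satisfies
\[
B_j(x)\in\mathrm{span}(v_1,\dots,v_{T+1}),
\]
and its coefficients depend on $V$ only through the vectors $V^Tx_k$.
\end{lem}

Thus each round reveals one coordinate. Reducing the error by a constant factor requires passing through order $K$ groups, that is, order $p^2K$ coordinates, while the condition number is only of order $pK$.

\section{Conclusion}\label{con}

For $p\le\chi^{1/4}$ blocks of high dimension, sequential random block minimization is optimal up to a constant factor among all parallel methods based on minimizers, line searches and function values. In this range, a worst-case speedup requires more information from the blocks or more structure in the objective.

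Two questions remain open. For $p>\chi^{1/4}$ and $m\ge p$, the number of rounds per constant reduction of the error lies between order $\chi^{5/4}$ and order $\chi\min\{p,\chi\}$, and we have not determined it. Also, our proof hides directions inside large blocks, so it does not cover the scalar blocks used in the original algorithm of~\cite{MKK}.

\appendix

\section{Proof of Theorem~\ref{upper}}

\begin{proof}
Let $\bar e_j\in\R^n$ be the displacement obtained by minimizing over block $j$, and let $\Delta_j=f(x)-f(x+\bar e_j)$. Smoothness, strong convexity and convexity give, respectively,
\[
\Delta_j\ge\frac{\|\nabla_jf(x)\|^2}{2L},\qquad \Delta_j\ge\frac\sigma2\|\bar e_j\|^2,\qquad -\nabla f(x)^T\bar e_j\ge\Delta_j .
\]
The first inequality implies $\sum_j\Delta_j\ge(f(x)-f^*)/\chi$. By convexity, the step $s=1/m$ decreases $f$ by at least $\frac1m\sum_{j\in S}\Delta_j$. By smoothness, the step $s=1/(2\chi)$ decreases it by at least
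\[
(s-s^2\chi)\sum_{j\in S}\Delta_j=\frac1{4\chi}\sum_{j\in S}\Delta_j .
\]
The line search does at least as well as both steps, and $\E\sum_{j\in S}\Delta_j=\frac mp\sum_j\Delta_j$.
\end{proof}

\section{Proof of Lemma~\ref{basic}}

\begin{proof}
\emph{Convexity.} Fix $A$ and $g$. Perturb the $g$-th lead coordinates of the blocks by scalars $\dot y_k$, and let $\dot w,\dot u_k,\dot z$ be the induced perturbations of $w,u_k,z_A$. Then $\dot w^2\le2\dot z^2+2\sum_k\dot u_k^2$. The function $3\theta\psi(s)(s-s')$ has first and second derivatives of size $O(\theta)$ on $(-1,2)^2$. Since $\kappa\ge p$, the second derivative of $p\beta^{-g}F(z_A,w)+\frac\kappa2\sum_kh_g(u_k)^2$ along the perturbation is at least
\[
p\Big(\dot z^2+\sum_k\dot u_k^2\Big)-O(\theta)\,p(\dot z^2+\dot w^2)
\ge\frac p2\Big(\dot z^2+\sum_k\dot u_k^2\Big)\ge\frac16\sum_k\dot y_k^2 .
\]
The last step uses $\sum_k\dot y_k^2=p\dot w^2+\sum_k\dot u_k^2$.

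Each chain coordinate has curvature at least $\theta^3\beta^g\nu$ from $S_g$, and all remaining terms of \eqref{Psi} are convex. Hence $\Psi$ is convex on a neighborhood of $\Z^p$, and $\Gamma_V$ is $\theta^3$-strongly convex. The conjugate of $f_V$ is the conjugate of $\Gamma_V$ plus $\frac\mu2\|\cdot\|^2$. Therefore $f_V$ is $1/\mu$-smooth and $\theta^3/(1+\mu\theta^3)$-strongly convex. It has the same minimizer and minimum as $\Gamma_V$.

\emph{Subgradients.} The following description is also used in the next two proofs. Take a subgradient of $\Psi$ at $y\in\Z^p$ and divide its entries in group $g$ by $\beta^g$. The result $\xi$ has the form
\begin{align}
\xi_{k,i}&=-M_{k,i}+\theta r_i+\kappa u_{k,i}+\varphi-3\theta\bar\psi_g&&(i\text{ lead}),\label{lead}\\
\xi_{k,i}&=-M_{k,i}+\theta r_i+\nu\kappa u_{k,i}+\nu\theta^3(1+y_{k,i})+c_{k,i}-\frac1p\sum_lc_{l,i}&&(i\text{ chain}).\label{ch}
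\end{align}
Here, for some probability distribution $\pi$ on the active pairs, the terms are as follows.
\begin{itemize}
\item $M_{k,i}$ comes from differentiating $F+\ell$ in $z$. After division by $\beta^g$, that derivative lies in $[-5,-1]$ for lead coordinates and in $\{-1,0\}$ for chain coordinates. Put $\omega_k=\E_\pi[\mathbf 1_{k\in A}\,p/|A|]$, so that $\sum_k\omega_k=p$. Then $0\le M_{k,i}\le5\omega_k$, and $M_{k,i}\ge\omega_k$ for lead coordinates.
\item $\bar\psi_g=\E_\pi\psi(h_g(z_A))$.
\item $\varphi=\kappa\tau+\E_\pi(1-|A|/p)\,\delta/K$. It lies in $[\kappa\tau,2\kappa\tau]$, because $\kappa\tau=p\delta/K$.
\item $r_i$ comes from the functions $R_g$. For chain coordinates, $r_i\in[-2,0]$. For the lead coordinate of group $g$ we also write $r^g$. We have $r^g\in[-1,2]$. If $h_g(w)<1/4$, then $R_{g+1}$, when present, vanishes near $w$, and so $r^g\le0$.
\item $c_{k,i}\in[0,1]$ equals $0$ if $u_{k,i}<a$ and $1$ if $u_{k,i}>a$.
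\end{itemize}
Stationarity of block $j$ will be used in the following form. If a set $I$ of coordinates of $y_j$ in one group can be raised by a common small amount within $\Z$, then $\sum_{i\in I}\xi_{j,i}\ge0$. If it can be lowered, then the sum is at most $0$.

\emph{The minimizer.} If $[X]\in\Z$ and $X^\perp=0$, then $\|X\|^2\le1.1K$. So the minimizer has $(x_k^*)^\perp=0$, and the norm constraints are inactive there. By symmetry and uniqueness all its blocks are equal, so $u_k=0$. Some block has $\omega_k\ge1$, and for that block \eqref{lead} is at most $-1+2\theta+2\kappa\tau<0$. Hence all lead coordinates equal $1$.

Finally, the pair $(\{1,\dots,p\},0)$ shows that $\Psi\ge0$ when all blocks are equal. Also $f_V(0)\le\Psi(0)\le p(8K+\frac12+2\theta)\le9pK$.
\end{proof}

\section{Proof of Lemma~\ref{ahead}}

\begin{proof}
Write $u=u_j$, and let $\xi$ come from a subgradient that witnesses stationarity.

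\emph{Step 1: lower bounds on $u$.} Every chain coordinate satisfies
\begin{equation}\label{follow}
u_i\ge-2\theta^3/\kappa=-2\theta\delta .
\end{equation}
Suppose not. Then $y_{j,i}<1$. Let $I$ consist of the coordinates $i'\le i$ of the same chain with $y_{j,i'}=y_{j,i}$. This set can be raised. Since $w$ is nonincreasing along the chain, $u_{i'}\le u_i$ on $I$. Then \eqref{ch} is negative on $I$, a contradiction.

For a lead coordinate, either $h_g(y_j)=1$ or \eqref{lead} is nonnegative. Hence
\[
h_g(u)\ge\min\{1-h_g(w),\ a(3\bar\psi_g-r^g)-2\tau\}.
\]
Call $g$ \emph{driven} if $h_g(w)\ge1/4$ or $r^g=-1$, and put $D_g=\sum_kh_g(u_k)^2$. Suppose that $h_g(w)\ge1/4$. If $\psi(h_g(z_{A'}))<1$ for some $A'$, then $D_g\ge(h_g(z_{A'})-h_g(w))^2\ge1/64$. So $1-\bar\psi_g\le64D_g$ for such $g$. As $2\tau\le a/2$, we obtain
\begin{equation}\label{push}
h_g(u)\ge
\begin{cases}
\frac a2(1-h_g(w))-192\,aD_g,& g\text{ driven},\\[1mm]
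-3\tau(1-h_g(w)),&\text{otherwise}.
\end{cases}
\end{equation}

\emph{Step 2: consequences of belonging to an active set.} Suppose that $(A,\ell)$ is active and $j\in A$. Keeping $w$ fixed, put
\begin{gather*}
\Phi(z)=F(z,w)+\ell(z),\qquad \gamma=\nabla\Phi(z_A),\qquad \rho=|A|/p,\qquad P=P_\ell(w),\\
B=\max_{\ell'\in\mathcal L}\ell'(w)-\ell(w)\ge0,\qquad D=\sum_g\beta^gD_g .
\end{gather*}
We have $P>0$ because $h_J(w)<1$. The function $\Phi$ is convex, with curvature at least $\beta^g/2$ in the $g$-th lead coordinate.

Compare $(A,\ell)$ with the pairs $(\{1,\dots,p\},\ell')$, and also with the average of the pairs $(\{k\},\ell)$ over $k$. This gives
\[
\Phi(z_A)-(1-\rho)P-\Phi(w)\ge\max\Big\{B,\ \frac D{4p}-P\Big\}\ge\frac34B+\frac D{16p}-\frac P4 .
\]
Next, we have $\gamma^T(y_j-z_A)\ge-\rho P$. This is trivial if $|A|=1$. Otherwise it follows from convexity and the two relations
\[
\Phi(z_{A\setminus\{j\}})\le\Phi(z_A)+\frac Pp,\qquad z_{A\setminus\{j\}}=z_A-\frac{y_j-z_A}{|A|-1}.
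\]
Since $\gamma^T(z_A-w)\ge\Phi(z_A)-\Phi(w)$, we conclude that
\begin{equation}\label{gl}
\gamma^Tu\ge\frac34B+\frac D{16p}+\Big(\frac34-2\rho\Big)P .
\end{equation}

Let $E=\sum_g\beta^g(1-h_g(w))$, and let $E'$ be the same sum over the driven $g$ only. Let $u^*=u_{g,t}$ if $\ell=\ell_{g,t}$, and $u^*=0$ if $\ell=0$. The lead entries of $\gamma$ lie in $\beta^g[-5,-1]$, so \eqref{push} gives
\[
\gamma^Tu\le-\frac a2E'+15\tau E+960\,aD-\alpha_\ell u^* .
\]
We have $\tau E\le\theta P$ and $960a\le1/(16p)$. Together with \eqref{gl}, this yields
\[
\frac34B+\frac a2E'+\alpha_\ell u^*\le\Big(2\rho-\frac34+15\theta\Big)P .
\]
By \eqref{follow}, $\alpha_\ell u^*\ge-2\theta P$. Therefore
\begin{equation}\label{small}
\rho>1/4,\qquad B\le2P,\qquad aE'\le3P,\qquad \alpha_\ell u^*\le2P .
\end{equation}

Let $g_0$ be the first group with $h_{g_0}(w)<1/4$. All earlier groups are driven, so $E\le E'+K\beta^{g_0}$. Thus $P\le\delta(\alpha_\ell+\beta^{g_0})+3\theta P$, and
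\begin{equation}\label{Pb}
P\le2\delta(\alpha_\ell+\beta^{g_0}).
\end{equation}
We now derive a contradiction in each of two cases.

\emph{Step 3: the case $\alpha_\ell\le\beta^{g_0}/8$.} Here $P\le3\delta\beta^{g_0}$, so $E'\le9\theta\beta^{g_0}$. It follows that $g_0$ is not driven and that $h_{g_0-1}(w)\ge1-9\theta$. For every $t$,
\[
\ell_{g_0,t}(w)\le B+\ell(w)\le2P+\alpha_\ell/2\le(6\delta+\tfrac1{16})\beta^{g_0}.
\]
Hence
\[
w_{g_0,t}\ge\tfrac7{16}-9\theta-4\lambda G-6\delta>\tfrac38>h_{g_0}(w)+\tfrac1{16}.
\]
So the last bracket of $R_{g_0}$ is positive, and its minimum is attained only by the lead coordinate. Also $R_{g_0+1}$ vanishes near $w$. Thus $r^{g_0}=-1$ and $g_0$ is driven, a contradiction.

\emph{Step 4: the case $\alpha_\ell>\beta^{g_0}/8$.} Now $\ell=\ell_{g,t}$ for some $g$ and $t$. In this step we index the chain coordinates of group $g$ by $s$ alone. By \eqref{small} and \eqref{Pb}, both $B/\beta^g$ and $u_t$ are at most $36\delta<a/4$. The definition of $B$ then gives
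\begin{equation}\label{near}
h_{g-1}(w)-\tfrac12-w_t-4\lambda t>-\frac a4,\qquad w_t-w_s<\frac a4+4\lambda(s-t)\quad\text{for all }s .
\end{equation}

For $s<t$, comparison with the pair $(A,\ell_{g,s})$ gives $(z_A)_s-(z_A)_t\ge4\lambda(t-s)$. Every block is nonincreasing along the chain and $\rho>1/4$, so
\begin{equation}\label{rec}
w_s-w_t>\lambda(t-s)\qquad(s<t).
\end{equation}
Choose $b$ with $t\le bq<t+q$. The $b$-th bracket of $R_g$ is positive by \eqref{near}. By \eqref{rec}, its minimum is attained only at indices in $[t,bq]$. Hence $\sum_{s=t}^{bq}r_s\le-1/p$.

Let $I=\{s\le bq:\ y_{j,s}\le y_{j,t}\}$, which contains $[t,bq]$. By \eqref{near} we have $y_{j,t}<1/2+a/2<1$, so $I$ can be raised. For $s\in I$,
\[
u_s\le u_t+w_t-w_s<\frac a2+4\lambda(s-t)\le\frac{3a}4,
\]
where we used $4\lambda(q-1)\le a/4$. Thus $c_{j,s}=0$, and \eqref{ch} gives
\[
\xi_{j,s}\le\theta r_s+\nu\kappa(u_s+2\theta\delta).
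\]
The last term is at most $\nu\kappa a=\nu\theta$. It is negative when $t-s\ge4q$, because $16\lambda q\ge a$. So it is positive for at most $5q$ indices, and
\[
\sum_{s\in I}\xi_{j,s}\le-\frac\theta p+5q\nu\theta=-\frac\theta{2p}<0 .
\]
This contradicts stationarity.
\end{proof}

\section{Proof of Lemma~\ref{chain}}

\begin{proof}
Minimizing \eqref{fV} over $x_j$ shows that $B_j(x)=Y_j$, where $Y$ is the unique minimizer of
\[
\Gamma_V(Y)+\frac1{2\mu}\sum_{k\ne j}\|x_k-Y_k\|^2 .
\]
Put $y_k=[Y_k]$. By rotational symmetry, $y$ is determined by the vectors $V^Tx_k$ and the norms $\|x_k\|$. We have $Y_j^\perp=0$. So the norm constraint on $Y_j$ is inactive, and block $j$ is stationary at $y$. Let $\xi$ come from the subgradient in the optimality conditions, which hold because the constraints admit a Slater point.

Call a coordinate $i$ \emph{hidden} if $i>T$. We must show that $y_{j,i}=0$ for $i\ge T+2$. Put $o_i=\frac1p\sum_{k\ne j}y_{k,i}$. From $(1-1/p)w_i=o_i+u_{j,i}/p$ we get
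\begin{equation}\label{wo}
w_i\le2o_i+\frac2p[u_{j,i}]_+ .
\end{equation}

\emph{Step 1: the other blocks.} Let $k\ne j$. For some multiplier $\eta_k\ge0$ of the norm constraint, we have $x_k^\perp=(1+\mu+\eta_k)Y_k^\perp$, and the raising and lowering conditions hold for $y_k$ with $\xi_{k,i}$ replaced by
\[
\xi_{k,i}+\frac{\nu_i}\mu\big((1+\eta_k)y_{k,i}-[x_k]_i\big).
\]
In particular $\|x_k^\perp\|\le4\sqrt K(1+\eta_k)$. The hypothesis then gives $[x_k]_i\le\mu(1+\eta_k)$ for hidden $i$.

A positive lead coordinate can be lowered. A positive chain coordinate can be lowered together with the later coordinates of its chain that have the same value. Consequently, for each hidden $i$,
\begin{equation}\label{disp}
y_{k,i}\le\mu+\frac\mu{\nu_i}[-\xi_{k,i'}]_+ .
\end{equation}
Here $i'=i$ for a lead coordinate, and $i'\ge i$ lies in the same chain otherwise.

\emph{Step 2: hidden lead coordinates.} Let $i$ be such a coordinate. Either $y_{j,i}=0$ or $\xi_{j,i}\le0$. In both cases $\kappa u_{j,i}\le5\omega_j+4\theta\le6p$. By \eqref{wo}, $\kappa w_i\le2\kappa o_i+12$. For $k\ne j$ this gives $-\xi_{k,i}\le5\omega_k+13+2\kappa o_i$. Averaging \eqref{disp}, we find $o_i\le\mu(19+2\kappa o_i)$. Since $\mu\kappa\le1/4$,
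\begin{equation}\label{hl}
o_i\le38\mu\le\tau,\qquad w_i\le2\tau+12/\kappa<1/4 .
\end{equation}
The last lead coordinate is hidden, so Lemma~\ref{ahead} applies. Thus $M_{j,i}=0$ for every $i$.

For a hidden lead coordinate in group $g$, the other blocks satisfy $y_{k,i}\le p\tau\le1/16$. The active sets contain only those blocks, so $\bar\psi_g=0$.

\emph{Step 3: hidden chain coordinates.} On chain coordinates we always have $-\xi_{k,i}\le5\omega_k+2+\nu\kappa$. Let $i$ be hidden. Averaging \eqref{disp} and using $K\ge p^3$, we get
\begin{equation}\label{hc}
o_i\le\mu(1+70G+\kappa)\le\mu p^2/\theta\le\theta^3a/p .
\end{equation}
Hence $y_{k,i}<a$ and $c_{k,i}=0$ for $k\ne j$.

Suppose that $u_{j,i}>a$. Then $i$ can be lowered together with the later coordinates $i'$ of its chain that have $y_{j,i'}=y_{j,i}$. All of these have $u_{j,i'}>a$, so $\xi_{j,i'}\ge-2\theta+1-1/p>0$. This contradicts stationarity. Thus $u_{j,i}\le a$, and \eqref{wo} gives
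\begin{equation}\label{wl}
w_i<3a/p=\lambda .
\end{equation}

\emph{Step 4: coordinates beyond $T+1$.} Let $i\ge T+2$, so that both $i-1$ and $i$ are hidden. We claim that $r_i=0$.
\begin{itemize}
\item If $i$ is the first coordinate of group $g$, then $h_{g-1}(w)<1/4$ by \eqref{hl}, and $R_g$ vanishes near $w$.
\item If $i$ is the chain coordinate $(g,t)$ with $t\ge2$, then $w_{g,t-1}+\lambda(t-1)<\lambda t$ by \eqref{wl}. So $i$ attains none of the minima in $R_g$.
\item If $i$ is the lead coordinate of group $g$, then $w_{g,G}+\lambda G<1/16$, so $i$ does not attain the minimum in the last bracket of $R_g$. Also $R_{g+1}$ vanishes near $w$ by \eqref{hl}.
\end{itemize}

Suppose that $y_{j,i}>0$ for some $i\ge T+2$, and take the largest such $i$. This coordinate can be lowered, so $\xi_{j,i}\le0$. On the other hand, $u_{j,i}>-o_i$. For a lead coordinate, \eqref{hl} then gives $\xi_{j,i}>\kappa(\tau-o_i)\ge0$. For a chain coordinate, \eqref{hc} gives $\xi_{j,i}>\nu(\theta^3-\kappa o_i)\ge0$. Both are contradictions.
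\end{proof}

\section{Proof of Theorem~\ref{lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Parameters.} Let $p'=\min\{p,\lfloor(\theta^9\chi/2)^{1/4}\rfloor\}$, which is at least $2$ if $C$ is large. We use the construction on the first $p'$ blocks and add $\frac12\|x_k\|^2$ for each remaining block. These known terms give no information, leave $f(0)-f^*$ unchanged, and can only increase the final error. We may therefore assume $p=p'$. Set
\[
K=\Big\lfloor\frac{\theta^9\chi}{2p}\Big\rfloor\ge p^3,\qquad J=K\Big(1+\Big\lceil\frac18\log\frac1\varepsilon\Big\rceil\Big),\qquad T_0=(J-K)(G+1).
\]
By Lemma~\ref{basic}, $(2\sigma/\theta^3)f_V\in\F_{\sigma,L}$. This known scaling does not affect the problem, so we work with $f_V$.

Since $G\ge p^2/48$, we have $T_0=\Omega(p\chi\log(1/\varepsilon))$. Also $\beta^J\ge e^{-2J/K}\ge e^{-4}\varepsilon^{1/4}$. It suffices to treat algorithms with exactly $T_0$ rounds. Fix the random seed, and draw $V$ uniformly from the orthonormal $N$-frames in $\R^d$.

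\emph{The information given to the algorithm.} We maintain a subspace $W\subseteq\R^d$, initially $\{0\}$, and we disclose $V^Te$ for all $e\in W$. In round $T+1$ we first add to $W$, one at a time, the blocks of all query points and search directions. We then disclose $v_{T+1}$ and add it to $W$. After round $T_0$ we add the blocks of $\hat x$. The number of vectors supplied by the algorithm is at most $Q=3pmN$.

When $v_1,\dots,v_T$ have been disclosed, put
\[
\Sigma=\sum_{i>T}\|\Pi_Wv_i\|^2,
\]
where $\Pi_W$ is the orthogonal projection onto $W$. We stop the process if $\Sigma$ exceeds $\zeta^2/2$.

Suppose that it has not stopped, and let $X\in W$. The component of $X$ orthogonal to $v_1,\dots,v_T$ also lies in $W$. So $b=\sum_{i>T}(v_i^TX)^2$ satisfies $b\le\Sigma\,(b+\|X^\perp\|^2)$, and hence
\begin{equation}\label{hid}
\sum_{i>T}(v_i^TX)^2\le\zeta^2\|X^\perp\|^2 .
\end{equation}
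By Lemma~\ref{chain}, the block minimizers of round $T+1$ are determined by what has been disclosed at the end of that round. So are the values and the line searches, because $f_V(x)$ depends on $V$ only through the vectors $V^Tx_k$. Until the process stops, each vector supplied by the algorithm is therefore a function of the earlier disclosures.

\emph{The process rarely stops.} By induction over the disclosures, the conditional law of $V$ is invariant under the orthogonal maps that fix $W$ pointwise. A vector supplied by the algorithm either lies in $W$ or enlarges it by a unit vector $e\perp W$ determined by the past. By invariance, the conditional expectation of $(v_i^Te)^2$ is at most $1/(d-\dim W)$. So $\Sigma$ increases by at most $N/(d-Q-N)$ in expectation.

Disclosing $v=v_{T+1}$ does not increase $\Sigma$. To see this, let $s=\|\Pi_Wv\|^2\le\Sigma<1$. The new unit vector is $e=(v-\Pi_Wv)/\sqrt{1-s}$. For $i>T+1$ we have $v_i^Te=-(\Pi_Wv_i)^T\Pi_Wv/\sqrt{1-s}$. Thus $\Sigma$ loses the term $s$ and gains at most $s(\Sigma-s)/(1-s)\le s$.

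By Markov's inequality applied to the sum of the increases, the process stops with probability at most
\[
\frac{2NQ}{\zeta^2(d-Q-N)} .
\]
We have $N=O(p\chi\log(1/\varepsilon))$, $\zeta^{-2}=O(p\chi^3\varepsilon^{-1/4})$ and $p^4\le\chi$. Hence $NQ/\zeta^2=O(m\chi^6/\varepsilon)$, and the probability is at most $1/10$ if $C$ is large.

\emph{The final error.} Suppose that the process never stops. Let $\Pi$ be the projection onto $\mathrm{span}\{v_i:i>T_0\}$, which contains the directions of the last $K$ groups. By \eqref{hid}, $\|\Pi\hat x_k\|\le\|\hat x_k^\perp\|$. Lemma~\ref{basic} then gives
\[
\|\hat x_k-x_k^*\|^2\ge\|\Pi(\hat x_k-x_k^*)\|^2+\|\Pi\hat x_k\|^2\ge\tfrac12\|\Pi x_k^*\|^2\ge\tfrac12K\beta^J .
\]
By strong convexity,
\[
f_V(\hat x)-f_V^*\ge\frac{\theta^3}8pK\beta^J\ge\frac{\theta^3}{72e^4}\,\varepsilon^{1/4}\,(f_V(0)-f_V^*).
\]
If $c$ is small, this exceeds $\varepsilon(f_V(0)-f_V^*)$. Thus \eqref{goal} has probability at most $1/10$ over $V$ for every seed. By averaging, some fixed $V$ has the same bound over the seed.
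\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Both lower bounds are Theorem~\ref{lower}. Theorem~\ref{upper} with one processor and Markov's inequality give $T_m\le T_1\le\lceil p\chi\log(2/\varepsilon)\rceil$.
\end{proof}

\end{document}
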